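\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathptmx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\toto}{\rightrightarrows}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\srg}{srg}
\newcommand{\Rad}[1]{\mathrm{rad}_{\mathrm{#1}}}
\newcommand{\Cl}[1]{\mathcal F_{\mathrm{#1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Proof of the Radius Theorem for Subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
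\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Gfrerer and Kruger on the radii of metric subregularity in Banach and Asplund spaces.
All the upper estimates come from one explicit formula for the perturbation, and the loss of subregularity is read off from the definition.
The lower estimates need only Ekeland's principle and the fuzzy sum rule for subdifferentials.
The same argument yields the exact radius for Lipschitz perturbations in Asplund spaces, and an upper bound for Lipschitz semismooth* perturbations.
\end{abstract}

\section{Introduction}

A \emph{radius theorem} determines how large a perturbation must be to destroy a regularity property of a mapping.
Dontchev, Lewis \& Rockafellar \cite{DLR} proved such a theorem for \emph{metric regularity}.
Dontchev \& Rockafellar \cite{DR} treated strong regularity and strong subregularity, and observed that \emph{metric subregularity} is different: its modulus does not control its stability.
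Related stability results can be found in \cite{KLT} for error bounds and in \cite{ZN} for subsmooth perturbations.

Gfrerer \cite[Theorem~3.2]{Gfr} found a coderivative condition which guarantees subregularity, together with a converse: when the condition fails, some $C^1$ perturbation with zero derivative at the reference point destroys the property.
Building on this, Dontchev, Gfrerer, Kruger \& Outrata \cite{DGKO} located the radius of subregularity for Lipschitz perturbations in finite dimensions within a factor of two.
Gfrerer \& Kruger \cite[Theorem~5.5]{GK} extended these estimates to infinite dimensions, and to \emph{firmly calm} and \emph{semismooth*} perturbations.
They later applied their technique to metric regularity \cite{GK2}.

The only proof of \cite[Theorem~5.5]{GK} known to us is the original one.
For the upper estimates, it constructs perturbations with prescribed values and (approximately) prescribed derivatives along a sequence.
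There is one construction for the Lipschitz and firmly calm classes, and there are two more for the semismooth* class.
Calculus rules for $\eps$-coderivatives then allow an appeal to Gfrerer's converse, which supplies a further perturbation.
The lower estimates combine Gfrerer's sufficient condition with a fuzzy sum rule for coderivatives.

The proof below uses no coderivative calculus and neither half of Gfrerer's theorem.
Its starting point is that derivatives need not be matched.
A normal to the graph of $F$ at $(x_k,y_k)$ exhibits a cone with this vertex which locally misses the graph.
We pass a function through the points $(x_k,y_k)$ and, very close to each $x_k$, push its graph slightly into the cone.
The resulting function $g$ almost satisfies $g(x)\in F(x)$ at $x_k$, while every exact solution is comparatively far away.
Thus, $F-g$ is not subregular.
For the lower estimates, we approximately minimize $\|y-g(x)\|$ over the graph of $F$ itself, so the coderivative of a sum never appears.

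Several ingredients are borrowed.
Bumps on disjoint balls are used in \cite{GK,GK2}.
Interpolants which are constant near the nodes appear in the proof of \cite[Theorem~3.2]{DGKO}, and interpolation on a logarithmic scale in \cite[Section~6.3]{GK}.
Our test for semismoothness* is a variant of \cite[Proposition~4.6]{GK}, with nearly radial directions in place of radial ones.
Ekeland's principle followed by the fuzzy sum rule is the standard route to subregularity criteria; cf.\ \cite{Gfr,Kru}.
These last two results are the only ones from variational analysis that we use without proof.

Section~\ref{S2} collects the definitions.
Section~\ref{S3} states the theorem and reduces it to two lemmas, which are proved in Section~\ref{S4}.

\section{Preliminaries}\label{S2}

\paragraph{Notation and conventions}
Throughout, $X$ and $Y$ are real normed spaces, and $F:X\toto Y$ is a set-valued mapping with graph $\gph F$.
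All the notions below are invariant under translations, so we take the reference point to be $(0,0)\in\gph F$ and mostly omit it from the notation.
The space $X\times Y$ carries the sum norm, and its dual the maximum norm.
We write $B_r(x)$ for the open ball and $d(x,\Omega)$ for the distance to a set, with $\inf\varnothing=+\infty$.
A Banach space is \emph{Asplund} if all its separable subspaces have separable duals; a product of two such spaces is Asplund.

\paragraph{Normals and subgradients}
Let $\Omega$ be a subset of a normed space $Z$, $z\in\Omega$ and $\de\ge0$.
The set of \emph{Fr\'echet $\de$-normals} is
\[
N_{\Omega,\de}(z):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{\Omega\ni z'\to z,\ z'\ne z}\frac{\ang{z^*,z'-z}}{\|z'-z\|}\le\de\Big\},
\]
and $N_\Omega(z):=N_{\Omega,0}(z)$ is the \emph{Fr\'echet normal cone}.
In coderivative notation, $(x^*,-y^*)\in N_{\gph F,\de}(x,y)$ is written $x^*\in D^*_\de F(x,y)(y^*)$.
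The \emph{Fr\'echet subdifferential} $\partial\psi(z)$ of $\psi:Z\to\R$ consists of all $z^*$ with $\psi(z')\ge\psi(z)+\ang{z^*,z'-z}-o(\|z'-z\|)$.

\begin{lemma}[Ekeland's principle \cite{Eke}]\label{Eke}
Let $M$ be a complete metric space, $\psi:M\to[0,\infty)$ be continuous, $z_0\in M$ and $\lambda>0$.
Then there is a point $\hat z\in M$ which minimizes $\psi+\lambda d(\cdot,\hat z)$ on $M$ and satisfies $\psi(\hat z)+\lambda d(\hat z,z_0)\le\psi(z_0)$.
\end{lemma}

\begin{lemma}[Fuzzy sum rule \cite{Fab}; see {\cite[Theorem~2.33]{Mor}}]\label{Fuz}
Let $\Omega$ be a closed subset of an Asplund space, and $\psi_1,\psi_2$ be Lipschitz continuous near $\hat z\in\Omega$.
If $\hat z$ is a local minimizer of $\psi_1+\psi_2$ on $\Omega$, then, for each $\eps>0$, there are $z,z',z''\in B_\eps(\hat z)$ with $z\in\Omega$ and
$d\big(0,N_\Omega(z)+\partial\psi_1(z')+\partial\psi_2(z'')\big)<\eps$.
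\end{lemma}

\paragraph{Subregularity, perturbations, and radii}
The mapping $F$ is \emph{subregular} if there is an $\alpha>0$ such that $\alpha\, d(x,F^{-1}(0))\le d(0,F(x))$ for all $x$ near $0$.
A \emph{perturbation} is a function $g:X\to Y$ with $g(0)=0$.
Its calmness and Lipschitz moduli are
\[
\clm g:=\limsup_{0\ne x\to0}\frac{\|g(x)\|}{\|x\|},\qquad
\lip g:=\limsup_{x,x'\to0,\ x\ne x'}\frac{\|g(x)-g(x')\|}{\|x-x'\|}.
\]
The next definition follows \cite[Definitions~2.2, 4.1 and 4.4]{GK}.
The semismooth* property originates in \cite{GO}.

\begin{definition}
A perturbation $g$ is
\begin{enumerate}
\item[(i)] \emph{firmly calm} if $\clm g<\infty$, and $g$ is locally Lipschitz on a punctured neighbourhood of $0$;
\item[(ii)] \emph{semismooth*} if, for each $\eps>0$, there is a $\de>0$ such that $|\ang{z^*,z}|\le\eps\|z\|$ whenever $z\in\gph g$, $\|z\|<\de$, $z^*\in N_{\gph g,\de}(z)$ and $\|z^*\|=1$.
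\end{enumerate}
\end{definition}

Let $\Cl{fclm}$ be the class of firmly calm perturbations, and $\Cl{lip}\subset\Cl{fclm}$ the class of perturbations with $\lip g<\infty$.
Their semismooth* members form the classes $\Cl{fclm+ss^*}$ and $\Cl{lip+ss^*}$.
The \emph{radius of subregularity} for a class $\Cl{P}$ is
\[
\Rad{P}:=\inf\{\mu(g)\mid g\in\Cl{P},\ F-g\text{ is not subregular}\},
\]
where $\mu=\lip$ for $\Cl{lip}$ and $\Cl{lip+ss^*}$, and $\mu=\clm$ for the other two classes.
The classes and moduli are invariant under $g\mapsto-g$, so using $F+g$ gives the same radii.

\section{Radii of subregularity}\label{S3}

For $\eps>0$ and $\de\ge0$, consider the following sets of pairs $(z,z^*)$, where $z=(x,y)\in\gph F$ and $z^*=(x^*,-y^*)$:
\begin{align*}
\Delta(\eps,\de)&:=\{(z,z^*)\mid 0<\|x\|<\eps,\ \|y^*\|=1,\ z^*\in N_{\gph F,\de}(z)\},\\
\Upsilon(\eps,\de)&:=\{(z,z^*)\in\Delta(\eps,\de)\mid |\ang{z^*,z}|\le\eps\|z^*\|\|z\|\}.
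\end{align*}
In this notation, the constants of \cite[Section~5]{GK} are
\begin{align*}
\srg_1&:=\sup_{\eps>0}\ \inf_{\Delta(\eps,0)}\max\Big\{\frac{\|y\|}{\|x\|},\|x^*\|\Big\},&
\srg_2&:=\sup_{\eps>0}\ \inf_{\Delta(\eps,0)}\frac{\|y\|}{\|x\|},\\
\srg_3&:=\sup_{\eps>0}\ \inf_{\Upsilon(\eps,0)}\max\Big\{\frac{\|y\|}{\|x\|},\|x^*\|\Big\},&
\srg_4&:=\sup_{\eps>0}\ \inf_{\Upsilon(\eps,0)}\frac{\|y\|}{\|x\|},\\
\srg_1^+&:=\sup_{\eps>0}\ \inf_{\Delta(\eps,\eps)}\Big(\frac{\|y\|}{\|x\|}+\|x^*\|\Big),\\
\srg_2^+&:=\sup_{\eps>0}\ \inf_{\substack{(z,z^*)\in\Delta(\eps,\de)\\0<\de<\eps,\ \de\|x^*\|<\eps}}\frac{\|y\|}{\|x\|},&
\srg_4^+&:=\sup_{\eps>0}\ \inf_{\substack{(z,z^*)\in\Upsilon(\eps,\de)\\0<\de<\eps,\ \de\|x^*\|<\eps}}\frac{\|y\|}{\|x\|}.
\end{align*}

\begin{theorem}\label{Main}
Let $X$ and $Y$ be normed spaces, $F:X\toto Y$, and $(0,0)\in\gph F$. Then
\begin{equation}\label{M1}
\Rad{lip}\le\srg_1^+,\qquad \Rad{fclm}\le\srg_2^+,\qquad \Rad{fclm+ss^*}\le\srg_4^+.
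\end{equation}
If $X$ and $Y$ are Asplund and $\gph F$ is closed, then also
\begin{gather}
\label{M2}
\Rad{lip}=\srg_1,\qquad \Rad{fclm}=\srg_2,\qquad \Rad{fclm+ss^*}=\srg_4,\\
\label{M3}
\srg_3\le\Rad{lip+ss^*}\le3\srg_3.
\end{gather}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)]
Theorem~\ref{Main} contains \cite[Theorem~5.5]{GK}.
The latter consists of \eqref{M1} in Banach spaces and, in the Asplund setting, the second equality in \eqref{M2}, the inequality ``$\ge$'' in the other two, and the first inequality in \eqref{M3}.
\item[(ii)]
The first equality in \eqref{M2} removes the factor of two left in \cite{DGKO,GK}.
The second inequality in \eqref{M3} and the last equality in \eqref{M2} address the questions in \cite[Remark~5.6(iv) and (v)]{GK}, although that equality is already implicit in the formula for $\srg_4^+$ stated in \cite[Proposition~5.2]{GK}.
We do not claim that the factor $3$ is optimal.
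\end{enumerate}
\end{remark}

All seven constants can be handled through one kind of sequence.

\begin{definition}
Let $\ga>0$.
Points $z_k=(x_k,y_k)\in\gph F$ and functionals $z_k^*=(x_k^*,-y_k^*)$ form a \emph{$\ga$-sequence} if, for some $\de_k\to0$,
\[
0\ne x_k\to0,\qquad \|y_k\|\le\ga\|x_k\|,\qquad \|y_k^*\|=1,\qquad z_k^*\in N_{\gph F,\de_k}(z_k).
\]
The sequence is \emph{exact} if one can take $\de_k=0$.
It may have the additional properties
\[
\text{(L)}\quad\|x_k^*\|\le\ga\ \text{ for all }k,
\qquad\qquad
\text{(S)}\quad\ang{z_k^*,z_k}=o(\|z_k^*\|\|z_k\|).
\]
\end{definition}

The next two lemmas pass from sequences to perturbations and back.

\begin{lemma}\label{Up}
Let $X$ and $Y$ be normed spaces.
Given a $\ga$-sequence, there is a $g\in\Cl{fclm}$ with $\clm g\le\ga$ such that $F-g$ is not subregular.
Moreover, $g$ can be chosen
\begin{enumerate}
\item[\rm(i)] with $\lip g\le\ga$, if {\rm(L)} holds;
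\item[\rm(ii)] semismooth*, if {\rm(S)} holds;
\item[\rm(iii)] semismooth* with $\lip g\le3\ga$, if both hold.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Low}
Let $X$ and $Y$ be Asplund, and $\gph F$ be closed.
Suppose that $g\in\Cl{fclm}$, $\clm g<\ga$, and $F-g$ is not subregular.
Then there is an exact $\ga$-sequence which satisfies {\rm(L)} if $\lip g<\ga$, and satisfies {\rm(S)} if $g$ is semismooth*.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{Main}]
Attach to the indices $1,2,3,4$ the following properties, respectively: (L); none; both (L) and (S); (S).
If $\srg_i<\ga$ or $\srg_i^+<\ga$, then taking $\eps=1/k$ in the definition gives a $\ga$-sequence with the properties attached to $i$.
Hence, Lemma~\ref{Up} yields all the upper estimates for the radii in \eqref{M1}--\eqref{M3}.
Conversely, an exact $\ga$-sequence with the properties attached to $i$ shows that $\srg_i\le\ga$.
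Hence, Lemma~\ref{Low} yields all the lower estimates.
\end{proof}

\begin{remark}
The argument in \cite[Section~6.3]{GK} uses a rate in (S), namely $\ang{z_k^*,z_k}=o(\|z_k\|)$.
The definition of $\srg_4^+$ does not directly supply this rate when $(x_k^*)$ is unbounded.
Lemma~\ref{Up} needs neither this rate nor the condition $\de_k\|x_k^*\|\to0$.
\end{remark}

\section{Proofs of the estimates for the radii}\label{S4}

Lemma~\ref{Up} is proved in Sections~\ref{S41}--\ref{S43}, and Lemma~\ref{Low} in Section~\ref{S44}.

\subsection{Firmly calm perturbations: the construction}\label{S41}

Take a $\ga$-sequence and set $t_k:=\|x_k\|$.
After replacing $\de_k$ with $\de_k+1/k$ and passing to a subsequence, we have $0<\de_k\le1/4$, $t_{k+1}\le\de_kt_k$, and
\begin{equation}\label{normal}
\ang{z_k^*,z-z_k}\le\de_k\|z-z_k\|\quad\text{for all }z\in\gph F\text{ near }z_k.
\end{equation}
The intervals $I_k:=[(1-\de_k)t_k,(1+\de_k)t_k]$ are disjoint: the gap between $I_{k+1}$ and $I_k$ has length at least $(1-3\de_k)t_k$.

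\emph{Step 1: interpolation.}
Set $p(x):=c(\|x\|)$, where $c:[0,\infty)\to Y$ is either of the following continuous curves, with $c(0):=0$.
\begin{itemize}
\item \emph{Flat choice.}
The curve $c$ equals $y_k$ on $I_k$, is affine on the gaps, and is constant to the right of $I_1$.
On the $k$th gap, $\|c'\|\le\ga(1+\de_k)/(1-3\de_k)\to\ga$.
\item \emph{Logarithmic choice.}
Here $c(t):=t\,w(\ln t)$, where $w$ equals $y_k/t_k$ at $\ln t_k$, is affine between consecutive nodes, and is constant to the right of $\ln t_1$.
Then $c'(t)=w(\ln t)+w'(\ln t)$ off the nodes, $\|w\|\le\ga$, and $\|w'\|\le2\ga/|\ln\de_k|\to0$ on $(\ln t_{k+1},\ln t_k)$.
\end{itemize}
In both cases, $p$ is Lipschitz continuous on $X$, and
\[
p(0)=0,\qquad p(x_k)=y_k,\qquad \lip p\le\ga.
\]

\emph{Step 2: a region missed by $\gph F$.}
Choose unit vectors $v_k\in Y$ with $\ang{y_k^*,v_k}\ge1-\de_k$.
Define an equivalent norm on $X\times Y$ and a function on $X$ by
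\[
|z|_k:=\frac{|\ang{z_k^*,z}|+\de_k\|z\|}{1-2\de_k},\qquad q_k(x):=|(x,p(x))-z_k|_k.
\]
The function $q_k$ is Lipschitz continuous, $q_k(x_k)=0$, and $q_k(x)\ge\de_k\|x-x_k\|$.
There is an $r_k\in(0,\de_kt_k)$ such that, for $x\in B_k:=B_{r_k}(x_k)$ and $s\in[0,r_k]$,
\begin{equation}\label{miss}
p(x)-sv_k\in F(x)\quad\Longrightarrow\quad s\le q_k(x).
\end{equation}
Indeed, if $r_k$ is small, then \eqref{normal} applies to $z=(x,p(x)-sv_k)$.
With $\zeta:=(x,p(x))-z_k$, it gives $\ang{z_k^*,\zeta}+(1-\de_k)s\le\de_k(\|\zeta\|+s)$, whence $s\le|\zeta|_k$.

\emph{Step 3: the perturbation.}
Set $\rho_k:=\de_kr_k/2$, and choose $\sigma_k\in(0,\rho_k/3)$ so that $q_k<\rho_k/3$ on $B_{\sigma_k}(x_k)$.
Define
\begin{equation}\label{g}
\varphi_k:=\max\big\{0,\ \min\{q_k+\de_k\sigma_k,\ \rho_k-q_k\}\big\},\qquad
g:=p-\sum_{k=1}^\infty\varphi_kv_k.
\end{equation}
Then $0\le\varphi_k\le r_k$, and $\varphi_k$ vanishes outside $B_{r_k/2}(x_k)$.
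Since $\|x\|\in I_k$ for $x\in B_k$, the balls $B_k$ are disjoint, omit $0$, and accumulate only at $0$.
Hence, $g(0)=0$, $g=p-\varphi_kv_k$ on $B_k$, and $g=p$ near each nonzero point outside these balls.
In particular, $g$ is locally Lipschitz on $X\setminus\{0\}$.
On $B_k$ we have $\|g(x)-p(x)\|\le\de_kt_k\le2\de_k\|x\|$, so
\begin{equation}\label{close}
g(x)=p(x)+o(\|x\|)\quad\text{as }x\to0.
\end{equation}
Thus, $g\in\Cl{fclm}$ and $\clm g\le\ga$.

On $B_{\sigma_k}(x_k)$ we have $\varphi_k=q_k+\de_k\sigma_k>q_k$, and so $g(x)\notin F(x)$ by \eqref{miss}.
Therefore,
\[
d\big(x_k,(F-g)^{-1}(0)\big)\ge\sigma_k,
\qquad
d\big(0,(F-g)(x_k)\big)\le\|y_k-g(x_k)\|=\de_k\sigma_k.
\]
As $x_k\to0$ and $\de_k\to0$, the mapping $F-g$ is not subregular.
This proves the first assertion of Lemma~\ref{Up}, with either choice of $p$.

The remaining assertions follow from one inequality.
By \eqref{g}, $\varphi_k$ is a $1$-Lipschitz function of $q_k$, and consequently,
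\begin{equation}\label{incr}
|\varphi_k(x')-\varphi_k(x)|\le\big|\big(x'-x,\ p(x')-p(x)\big)\big|_k\quad\text{for all }x,x'\in X.
\end{equation}

\subsection{Lipschitz perturbations: the upper estimate}\label{S42}

Assume (L), and make the flat choice.
Then $p$ is constant on $B_k$, and \eqref{incr} shows that $g$ is Lipschitz on $B_k$ with constant $(\ga+\de_k)/(1-2\de_k)\to\ga$.
Near all other nonzero points, $g=p$.
Hence, for each $\ga'>\ga$, there is a ball about $0$ such that $g$ is $\ga'$-Lipschitz near each of its nonzero points.
Subdividing segments and using continuity at $0$, we see that $g$ is $\ga'$-Lipschitz on the whole ball.
Thus, $\lip g\le\ga$, which proves Lemma~\ref{Up}(i).

With the logarithmic choice, $p$ is $(\ga+o(1))$-Lipschitz on $B_k$.
By (L) and \eqref{incr}, $\varphi_k$ is $(2\ga+o(1))$-Lipschitz there, and the same argument gives $\lip g\le3\ga$.

\subsection{Semismooth* perturbations: the upper estimates}\label{S43}

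Assume (S), and make the logarithmic choice.
To prove Lemma~\ref{Up}(ii) and (iii), it remains to show that $g$ is semismooth*.
For $h:X\to Y$ and $\xi=(a,b)\in X\times Y$, the two-sided upper limit
\[
e_h(x,\xi):=\limsup_{s\to0}\frac{\|h(x+sa)-h(x)-sb\|}{|s|}
\]
measures how far $\pm\xi$ are from being tangent to $\gph h$ at $(x,h(x))$.
We will assign to each $x\ne0$ a vector $\xi(x)$ such that, as $x\to0$,
\begin{equation}\label{tang}
\xi(x)=(x,g(x))+o(\|x\|),\qquad e_g(x,\xi(x))=o(\|x\|).
\end{equation}

The distance from $z_k$ to $\ker z_k^*$ is $|\ang{z_k^*,z_k}|/\|z_k^*\|$, and $\|z_k\|\le(1+\ga)t_k$.
By (S), there are $\xi_k\in\ker z_k^*$ with $\xi_k=z_k+o(t_k)$.
Set $\xi(x):=\xi_k$ for $x\in B_k$, and $\xi(x):=(x,p(x))$ outside these balls.
Since $r_k=o(t_k)$ and $p$ is Lipschitz, $\xi(x)=(x,p(x))+o(\|x\|)$.
With \eqref{close}, this gives the first relation in \eqref{tang}.

For $x\ne0$ and $|s|<1$,
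\[
p(x+sx)-p(x)-sp(x)=(1+s)\|x\|\big[w\big(\ln\|x\|+\ln(1+s)\big)-w(\ln\|x\|)\big].
\]
The slopes of $w$ tend to zero at $-\infty$, so $e_p(x,(x,p(x)))=o(\|x\|)$.
As $p$ is Lipschitz, so is $e_p(x,\cdot)$, uniformly in $x$.
Hence, $e_p(x,\xi(x))=o(\|x\|)$.
Outside the balls, $e_g=e_p$.
For $x\in B_k$, write $\xi_k=(a,b)$ and $R_s:=p(x+sa)-p(x)-sb$.
Since $\ang{z_k^*,\xi_k}=0$, $\|y_k^*\|=1$ and $\de_k\le1/4$, inequality \eqref{incr} gives
\[
|\varphi_k(x+sa)-\varphi_k(x)|\le|s\xi_k+(0,R_s)|_k\le2\de_k|s|\|\xi_k\|+3\|R_s\|.
\]
Thus, $e_g(x,\xi_k)\le4e_p(x,\xi_k)+2\de_k\|\xi_k\|=o(\|x\|)$, and \eqref{tang} is proved.

Now let $z=(x,g(x))$ with $x\ne0$, and let $z^*\in N_{\gph g,\de}(z)$ with $\|z^*\|=1$ and $\de\le1$.
Write $\xi=\xi(x)=(a,b)$.
Applying the definition of a $\de$-normal to the points $(x+sa,g(x+sa))$ as $s\downarrow0$ and as $s\uparrow0$, we obtain $|\ang{z^*,\xi}|\le\de\|\xi\|+2e_g(x,\xi)$.
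By \eqref{tang},
\[
|\ang{z^*,z}|\le\de\|z\|+2\|\xi-z\|+2e_g(x,\xi)=\de\|z\|+o(\|x\|),
\]
where the last term does not depend on $z^*$ or $\de$.
Hence, $g$ is semismooth*.
\qed

\subsection{The lower estimates}\label{S44}

Under the assumptions of Lemma~\ref{Low}, set $\psi(x,y):=\|y-g(x)\|$ and $E:=(F-g)^{-1}(0)$.
Since $F-g$ is not subregular and $0\in E$, there are $(u_k,w_k)\in\gph F$ with $u_k\to0$ and
\[
\psi(u_k,w_k)<d_k/k^2,\qquad\text{where }d_k:=d(u_k,E)\le\|u_k\|.
\]
Below, $k$ is assumed sufficiently large.
Let $U$ be a closed ball about $0$ such that $g$ is Lipschitz near each nonzero point of $U$.
As $g$ is calm, it is continuous on $U$.
Lemma~\ref{Eke}, applied on $\gph F\cap(U\times Y)$, gives a minimizer $\hat z_k=(\hat x_k,\hat y_k)$ of $\psi+\|\cdot-\hat z_k\|/k$ on this set, with $\psi(\hat z_k)<d_k/k^2$ and $\|\hat x_k-u_k\|<d_k/k$.
Then $\|\hat x_k\|\ge d(\hat x_k,E)\ge d_k/2>0$, so
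\[
0\ne\hat x_k\to0,\qquad 0<\psi(\hat z_k)=o(\|\hat x_k\|).
\]
In particular, $\hat x_k$ is interior to $U$, and $\psi$ is Lipschitz near $\hat z_k$.
Subgradients of $\|\cdot-\hat z_k\|/k$ have norm at most $1/k$.
Hence, Lemma~\ref{Fuz} gives points $z_k=(x_k,y_k)\in\gph F$ and $z_k'=(x_k',y_k')$, as close to $\hat z_k$ as we wish, and functionals
\begin{equation}\label{nm}
n_k\in N_{\gph F}(z_k),\quad m_k=(a_k^*,b_k^*)\in\partial\psi(z_k')\quad\text{with}\quad\|n_k+m_k\|<2/k.
\end{equation}
We take both points within $\|\hat x_k\|/k$ of $\hat z_k$, and such that $0<\psi(z_k')<2\psi(\hat z_k)$.
Then $0\ne x_k\to0$, and the points $\tilde z_k:=(x_k',g(x_k'))\in\gph g$ satisfy
\begin{equation}\label{near}
\|z_k-\tilde z_k\|\le\|z_k-z_k'\|+\psi(z_k')=o(\|x_k\|).
\end{equation}
Since $\clm g<\ga$, it follows that $\tilde z_k\to0$ and $\|y_k\|\le\ga\|x_k\|$.

The functional $b_k^*$ is a subgradient of the norm at $y_k'-g(x_k')\ne0$.
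Moreover, $\psi$ is constant on the translate $\gph g+(z_k'-\tilde z_k)$, so its subgradient $m_k$ is normal to this translate at $z_k'$.
Thus,
\begin{equation}\label{m}
\|b_k^*\|=1,\qquad m_k\in N_{\gph g}(\tilde z_k).
\end{equation}
By \eqref{nm} and \eqref{m}, the norm of the $Y^*$-component of $n_k$ tends to $1$.
Dividing $n_k$ by this norm, we obtain functionals $z_k^*=(x_k^*,-y_k^*)$ which form an exact $\ga$-sequence with the points $z_k$.

If $\lip g<\ga'<\ga$, then \eqref{m} gives $\|a_k^*\|\le\ga'$.
Hence, $\|x_k^*\|\le\ga'+o(1)$ by \eqref{nm}, and (L) holds.

If $g$ is semismooth*, then \eqref{m} gives $\ang{m_k,\tilde z_k}=o(\|m_k\|\|\tilde z_k\|)$.
Since $\|m_k\|\ge1$, relations \eqref{nm} and \eqref{near} show that $n_k=-m_k+o(\|m_k\|)$ and $z_k=\tilde z_k+o(\|\tilde z_k\|)$.
Hence, $\ang{n_k,z_k}=o(\|n_k\|\|z_k\|)$, which is (S).
\qed

\begin{thebibliography}{99}

\bibitem{DGKO}
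Dontchev, A.L., Gfrerer, H., Kruger, A.Y., Outrata, J.V.:
The radius of metric subregularity.
Set-Valued Var. Anal. \textbf{28}, 451--473 (2020)

\bibitem{DLR}
Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.:
The radius of metric regularity.
Trans. Amer. Math. Soc. \textbf{355}, 493--517 (2003)

\bibitem{DR}
Dontchev, A.L., Rockafellar, R.T.:
Regularity and conditioning of solution mappings in variational analysis.
Set-Valued Anal. \textbf{12}, 79--109 (2004)

\bibitem{Eke}
Ekeland, I.:
On the variational principle.
J. Math. Anal. Appl. \textbf{47}, 324--353 (1974)

\bibitem{Fab}
Fabian, M.:
Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss.
Acta Univ. Carolin. Math. Phys. \textbf{30}, 51--56 (1989)

\bibitem{Gfr}
Gfrerer, H.:
First order and second order characterizations of metric subregularity and calmness of constraint set mappings.
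SIAM J. Optim. \textbf{21}, 1439--1474 (2011)

\bibitem{GK}
Gfrerer, H., Kruger, A.Y.:
Radius theorems for subregularity in infinite dimensions.
arXiv:2206.10347 (2022)

\bibitem{GK2}
Gfrerer, H., Kruger, A.Y.:
The radius of metric regularity revisited.
Set-Valued Var. Anal. \textbf{31}, article 20 (2023)

\bibitem{GO}
Gfrerer, H., Outrata, J.V.:
On a semismooth* Newton method for solving generalized equations.
SIAM J. Optim. \textbf{31}, 489--517 (2021)

\bibitem{Kru}
Kruger, A.Y.:
Error bounds and metric subregularity.
Optimization \textbf{64}, 49--79 (2015)

\bibitem{KLT}
Kruger, A.Y., L\'opez, M.A., Th\'era, M.A.:
Perturbation of error bounds.
Math. Program. \textbf{168}, 533--554 (2018)

\bibitem{Mor}
Mordukhovich, B.S.:
Variational Analysis and Generalized Differentiation. I: Basic Theory.
Springer, Berlin (2006)

\bibitem{ZN}
Zheng, X.Y., Ng, K.F.:
Perturbation analysis of metric subregularity for multifunctions.
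SIAM J. Optim. \textbf{31}, 2429--2454 (2021)

\end{thebibliography}
\end{document}
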